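# On Saving Outliers within a Relaxed Radius: An Approximation Scheme for Attributes of Low Margin Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few wrong values can move a tuple far from every cluster. Outlier saving, introduced by Song, Gao, Huang and Wang, asks for the cheapest change of values that gives such a tuple $\eta$ neighbors within distance $\varepsilon$, where the distances on the attributes are combined by an $L^p$ norm. The problem is NP-hard, and their approximation algorithm is exponential in the number of attributes it may change. In this paper, we keep the cost at most the optimum and relax the radius to $(1+\gamma)\varepsilon$, for fixed $\gamma>0$ and a fixed integer $p$. The complexity is then governed by the *margin dimension* of the single attributes, a scale-sensitive VC dimension of their balls. For inputs of length $N$ and costs that add over the attributes, we prove three results. (1) If this dimension grows subexponentially in the inverse margin, the problem is solvable in deterministic polynomial time for any number of attributes. This covers every mixture of numerical, categorical, tree, planar-graph and Euclidean attributes. (2) For arbitrary attribute metrics, time $N^{O(\log N)}$ suffices. (3) Under Gap-ETH, a family of attribute metrics admits time $O(N^{\zeta\log N})$ for all $\gamma,\zeta>0$ if and only if its dimension is finite at every margin. The algorithm in (1) also gives approximation schemes for center-based clustering with a fixed number of centers in the same product spaces.

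## 1 INTRODUCTION

Density-based clustering treats a tuple as a core point when it has at least $\eta$ neighbors within distance $\varepsilon$ [11]. Song, Gao, Huang and Wang [24] proposed to repair a tuple that lacks these neighbors, by changing its values as little as possible. Each of the $m$ attributes carries its own metric, so the search space is a product of $m$ metric spaces and has exponential size.

They proved the problem NP-hard and gave an approximation algorithm that copies some attributes from one existing tuple. On $n$ tuples it takes $O(2^m n)$ time, or $O(m^{\kappa+1}n)$ time when at most $\kappa$ attributes may change. It keeps the radius exact. Its cost is within a factor $c/(c-1)$ of the optimum when the outlier is at distance at least $c\varepsilon$ from all tuples, with $c>1$, and within $\varepsilon+1$ for integer distances.

### 1.1 Outlier Saving within a Relaxed Radius

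The threshold $\varepsilon$ is estimated from data, and approximate DBSCAN already tolerates a small relative error in it [12]. We allow the same error. The returned tuple must have $\eta$ neighbors within $(1+\gamma)\varepsilon$, and it must cost no more than the best adjustment for radius $\varepsilon$. We ask which attribute distances allow this in polynomial time.

**Example 1.** *A fleet table has hundreds of attributes. Sensor readings are compared by absolute difference, status codes by equality, part types by distance in a taxonomy, and locations by distance in a planar road network. A record counts as dirty if changing at most $\kappa$ attributes makes it a core point. Moving it within $\varepsilon$ of one intended neighbor only guarantees distance $3\varepsilon$ to the others. Our algorithm reaches $(1+\gamma)\varepsilon$ with at most $\kappa$ changes, in time whose exponent depends on neither $m$, $\kappa$ nor $\eta$.*

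### 1.2 Predicting Distances versus Finding Values

The balls of each attribute in Example 1 have small VC dimension. We show that a margin version of this dimension survives $L^p$ products, with no dependence on the number of factors. Sample compression then gives polynomially many vectors, one of which predicts the distances from the optimal adjustment to all tuples.

The main difficulty is to find values that realize a prediction. Rounding a linear program works when the distance is spread over many more than $\log n$ attributes. When about $\log n$ attributes matter, rounding fails, and enumerating their values takes quasi-polynomial time.

We resolve this by recursion on the number of tuples. The attributes are cut into a few blocks, and each block is solved for only about $\sqrt n$ tuples. Few of the ignored tuples are served badly by a block, and those few are handed to all later blocks. Each tuple is therefore harmed by at most one block, whose effect on it is small. Since $\log n$ falls by a constant factor at every level, the exponents of the levels form a convergent series.

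### 1.3 Contribution

Fix $p$, $\gamma$ and a family of attribute metrics, and let $N$ be the input length. For costs that add over the attributes, we obtain the following running times.

| Margin dimension of the family | Time for relaxed saving |
|---|---|
| Subexponential in the inverse margin | Polynomial (Theorem 7) |
| Finite at every margin | $O(N^{\zeta\log N})$ for every $\zeta>0$ (Theorem 9) |
| Infinite at some margin | $N^{O(\log N)}$ (Theorem 9), optimal for small $\gamma$ under Gap-ETH (Theorem 1) |

For bounded integer distances the middle row adds no families. Under Gap-ETH, such a family has a polynomial-time scheme exactly when its balls of equal radius have bounded VC dimension (Corollary 10). For general families of finite but faster-growing dimension, we do not settle whether polynomial time is possible.

The algorithms compute a list of tuples that serves all $\varepsilon$ and $\eta$ at once. Without costs, such lists were known for Euclidean and doubling spaces [23]. Theorem 7 gives them, with no loss in cost, for products of arbitrarily many metrics from a family in the first row. To our knowledge, no polynomial-time scheme was known even for numerical attributes with a limit $\kappa$, or for the 1-center problem in a product of planar metrics. The exponents are large, and we make no claim about practical speed.

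## 2 PROBLEM STATEMENT

Section 2.1 defines the distances and their dimension, and Section 2.2 defines the relaxed problem. Section 2.3 proves the lower bound that the algorithms of Section 3 match.

### 2.1 Preliminaries on Distances

*2.1.1 Distance Function.* Fix an integer $p\ge1$. All constants may depend on $p$. A scheme $R$ has $m$ attributes. Each attribute $A$ has a finite domain and a metric $\Delta_A$, given as a table of rationals. Real-valued domains are treated in Section 4.1. A *tuple over* $X\subseteq R$ is any choice of one value for each attribute of $X$. We write

$$\delta_X(x,y)=\sum_{A\in X}\Delta_A(x[A],y[A])^p,\qquad \Delta_X=\delta_X^{1/p},$$

and omit $X$ when it is clear. Radii are specified by their $p$-th powers. The data set $r$ consists of $n$ tuples over $R$.

*2.1.2 Margin Dimension.* The following is a scale-free form of the $V_\gamma$-dimension of Alon et al. [4], applied to distance functions.

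**Definition 1 (Margin Dimension).** *Points $x_1,\dots,x_q$ of a metric space are $\gamma$-shattered if there is a radius $a>0$ such that every $S\subseteq\{1,\dots,q\}$ has a center $v$ in the space with*

$$\Delta(v,x_j)\le a\ \text{ for } j\in S,\qquad \Delta(v,x_j)\ge(1+\gamma)a\ \text{ for } j\notin S.$$

*For a space or a family of spaces $\mathcal M$, let $\dim_\gamma\mathcal M$ be the supremum of such $q$. The family is* tame *if, for every $c>0$, we have $\ln(1+\dim_\gamma\mathcal M)=O(\gamma^{-c})$ as $\gamma\to0$.*

**Example 2 (Example 1 continued).** *The real line has dimension at most 2, and the equality metric at most 1. Balls in $K_h$-minor-free graphs have VC dimension at most $h-1$ [7, 8], and subdividing edges extends this to rational lengths. Trees and planar graphs thus have dimension at most 2 and 4.*

*Bounded doubling dimension gives $\dim_\gamma=O(\log(2/\gamma))$, since the centers of nonempty sets $S$ are $\gamma a$-separated inside a ball of radius $2a$. The spaces $\ell_1$ and $\ell_2$, with any number of coordinates, have $\dim_\gamma\le(2/\gamma)^{O(1)}$ by Lemma 3. Every finite union of these families is tame.*

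Attributes may be weighted and their distances rounded. Accordingly, an instance is *over* $\mathcal M$ if every attribute, with $d$ values say, embeds into a rescaled member of $\mathcal M$ with distortion at most $1+1/d$. For $\gamma\le1$, each attribute then has $\dim_\gamma$ at most

$$D(\gamma)=\dim_{\gamma/2}\mathcal M+\log_2(3/\gamma).$$

Indeed, if $\gamma\ge3/d$, the distortion leaves a margin of $\gamma/2$. Otherwise the dimension is at most $\log_2d\le\log_2(3/\gamma)$.

### 2.2 Value Adjustment within a Relaxed Radius

The input gives every value $v$ of attribute $A$ a rational cost $w_A(v)\ge0$. A tuple costs $w(x)=\sum_Aw_A(x[A])$. For an outlier $t_o$, two choices matter most. The *distance cost* $w(x)=\Delta(t_o,x)^p$ is the objective of [24]. The *count cost* is the number of attributes on which $x$ differs from $t_o$.

**Definition 2 (Relaxed Saving).** *Call a tuple* admissible *if at least $\eta\geq1$ tuples of $r$ lie within distance $\varepsilon$ of it. If an admissible tuple exists, $\gamma$-relaxed saving asks for a tuple that has $\eta$ neighbors within $(1+\gamma)\varepsilon$ and costs no more than any admissible tuple.*

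**Definition 3 (Adjustment List).** *A $\gamma$-list is a set of tuples that contains, for every tuple $c$ over $R$, a tuple $x$ with*

$$w(x)\le w(c)\qquad\text{and}\qquad\Delta(x,t)\le(1+\gamma)\Delta(c,t)\ \text{ for all }t\in r.$$

Scanning a $\gamma$-list solves $\gamma$-relaxed saving for any $\varepsilon$ and $\eta$.

Song et al. asked whether the exact problem is tractable for fixed $n$. It is NP-hard already for $n=\eta=p=1$. Give attribute $j$ two values at distance $a_j$, one held by $t_o$ and one by the data tuple, and let $\varepsilon=\frac12\sum_j a_j$. An admissible tuple of distance cost at most $\varepsilon$ exists exactly when the $a_j$ split into two parts of equal sum. For fixed $n$, Section 3.2 solves the relaxed problem in time polynomial in $N$ and $1/\gamma$.

### 2.3 Hardness Analysis

We use the Gap Exponential Time Hypothesis (Gap-ETH) [10, 15] in its bounded-occurrence form, obtained by the linear-size reduction of [20]. It states that there are constants $\zeta_0>0$ and $B$ with the following property. Consider 3-CNF formulas with $\nu$ clauses in which each variable occurs at most $B$ times. No algorithm of time $O(2^{\zeta_0\nu})$ distinguishes the satisfiable ones from those in which every assignment violates at least $\zeta_0\nu$ clauses.

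**Theorem 1.** *Assume Gap-ETH, and let $\dim_{\gamma_0}\mathcal M=\infty$ for some $\gamma_0>0$. There are $\gamma,\zeta>0$ such that $\gamma$-relaxed saving over $\mathcal M$ has no algorithm of time $O(N^{\zeta\log N})$. This holds even if all value costs are 0 or 1 and every tuple of $r$ is admissible. For the family of all finite metrics, it also holds with the distance cost.*

*Proof.* **Four distances.** Let $G$ be a bipartite graph with sides $V$ and $W$. Its *table* for $(a,b,u,u')$ has distance $a$ on edges, $b$ on other cross pairs, $u$ inside $V$, and $u'$ inside $W$. We claim that for some fixed numbers in $(0,3]$ with $a<b$, every such table is a limit of rescaled subspaces of members of $\mathcal M$.

We apply the Nešetřil–Rödl theorem [19] once for each of the four types of pairs. It gives, for every $G$ and every number of colors, a bipartite graph $H$ with this property: each coloring of the vertex pairs of $H$ has an induced, side-preserving copy of $G$ in which the color of a pair depends only on its type.

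Let $G$ be the disjoint union of all bipartite graphs with at most $\ell$ vertices, and take $3\ell+1$ colors. Represent $W(H)$, together with one extra point $x_0$, by a $\gamma_0$-shattered set rescaled to radius 1. Represent each $v\in V(H)$ by a center for its neighbors and $x_0$. All resulting distances are at most 3.

Coloring each pair by $\lfloor\ell\Delta\rfloor$ yields a table of $G$ up to additive error $1/\ell$. Let $(a,b,u,u')$ be an accumulation point of these quadruples as $\ell\to\infty$. Then $a\le1$ and $b\ge1+\gamma_0$. The triangle inequality gives $b\le3a$ and $u,u'\ge b-a$, so all four numbers are positive. This proves the claim.

Let $d$ be the largest domain size used below. Round the four numbers up to multiples of $1/(C'd)$, for a large integer constant $C'$. The tables remain metrics and are over $\mathcal M$, and $b-a$ stays bounded below for large $d$. We describe the reduction for this quadruple.

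**The instance.** Given a formula, let $k=\lceil\sqrt\nu\rceil$. Split the clauses into $k$ groups of size at most $k$, and the variables into $k$ groups of size at most $3k$. Each group becomes an attribute. A *candidate* for a variable group is an assignment to it. A candidate for a clause group chooses, separately for each clause, an assignment that satisfies that clause.

The side $V$ of an attribute consists of its candidates and an isolated vertex, which is the value of $t_o$. The side $W$ holds one private value for each data tuple.

Every occurrence of a variable in a clause is an edge between two groups. This bipartite multigraph has degree at most $3Bk$, so by König's theorem it splits into $3Bk$ matchings. Complete each matching $M$ to a perfect matching by dummy pairs. For every $M$ and every $\pi:M\to\{0,1\}$, create $2k+1$ copies of a data tuple whose distances to the candidates are as follows.

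- On the clause group of $e\in M$, the distance is $b$ if the candidate gives occurrence $e$ the value $\pi(e)$, and $a$ otherwise.
- On the variable group of $e\in M$, the distance is $b$ if the candidate gives the variable of $e$ the value $1-\pi(e)$, and $a$ otherwise.
- On a dummy pair, the distance is always $a$ on one attribute and always $b$ on the other.

Add a last attribute with two values at distance $h=3\lceil(2k)^{1/p}\rceil+1$. All data tuples take one value and $t_o$ takes the other. Set

$$\eta=n,\qquad \varepsilon^p=k(a^p+b^p)+h^p=O(k).$$

Since $h^p>2k3^p$, all data tuples are within $\varepsilon$ of each other. The input length is $N=2^{O(k)}$.

For the first statement, give cost 0 to the sides $V$ and to the last value of $t_o$, and cost 1 to all other values. For the second, use the distance cost with $a=2$ and $b=u=u'=3$.

**Decoding.** Suppose the formula is satisfiable. Choose candidates according to a satisfying assignment, and keep the last value of $t_o$. For every data tuple, each matched pair contributes exactly $a^p+b^p$, so the chosen tuple is admissible. Its cost is 0 in the first case and less than $h^p$ in the second.

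A relaxed solution $x$ therefore keeps the last value of $t_o$. It uses no value from the sides $W$ in the first case, and at most $2k$ of them in the second. In both cases, every data tuple has a copy at distance $b$ from each non-candidate value of $x$ on the first $2k$ attributes. Replacing these values by arbitrary candidates does not increase the distance to that copy. The resulting tuple $x'$ is equally far from all copies, and hence within $(1+\gamma)\varepsilon$ of all of $r$.

Suppose the assignment on the variable groups of $x'$ violates at least $\zeta_0\nu$ clauses. Each violated clause has an occurrence on which the two groups disagree. Some matching contains at least $\zeta_0\nu/(3Bk)=\Omega(k)$ such edges. Let $\pi$ give each edge of this matching the value chosen by its clause group. Each disagreeing edge then contributes $2b^p$, so the corresponding tuple $t$ has

$$\delta(x',t)\ge\varepsilon^p+\Omega(k).$$

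This is impossible for a small constant $\gamma$.

To decide the gap problem, try all $(3C'd)^4$ possible quadruples. Run the supposed algorithm on each with a time limit, and accept if some decoded assignment violates fewer than $\zeta_0\nu$ clauses. This takes time $2^{O(\zeta\nu+\sqrt\nu)}$, which contradicts Gap-ETH for small $\zeta$. □

## 3 SAVING ALGORITHM

Section 3.1 bounds the dimension of a product. Section 3.2 handles few tuples, and Section 3.3 predicts distances. Section 3.4 contains the main step, which reduces the number of tuples. Sections 3.5 and 3.6 derive the running times.

Throughout, $0<\gamma,\tau\le1/2$. In Sections 3.1 to 3.5, $D\ge1$ is any finite nonincreasing bound on the dimensions of the attributes. The symbol $K(\gamma)$ stands for $(D(\gamma^C)/\gamma)^C$, where $C$ depends only on $p$ and may change between statements.

### 3.1 Dimension of a Product

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. We use symmetrization, the contraction lemma and Massart's lemma in their standard forms [22, Chapter 26].

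**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. Let $U$ be a ball of radius $L>0$ in a finite metric space $V$, and let $F(v,x)=(\Delta(v,x)/2L)^p$. If $q\ge C_0\tau^{-4}(1+\dim_{\tau/C_0}V)$, then every sequence of at most $q$ points $x_j\in U$ satisfies*

$$\mathbb E\max_{v\in U}\Big|\frac1q\sum_j\xi_jF(v,x_j)\Big|\le\tau.$$

*Proof.* The functions $F(v,\cdot)$ with $v\in U$ map $U$ into $[0,1]$. Let $\mathrm{vc}(\theta)$ be the largest number of points, with levels $h_j$, such that every subset has a function that is at most $h_j$ on the subset and at least $h_j+\theta$ off it. Mendelson and Vershynin [17, Theorem 1] prove that, for every probability measure, such a class has an $L^2$-cover of radius $\tau/2$ and size $(4/\tau)^{O(\mathrm{vc}(c\tau))}$. Here $c>0$ is an absolute constant.

At least a fraction $\theta/3$ of the levels lie in one interval of length $\theta/2$. The corresponding points are shattered at a common radius with distance ratio at least $(1+\theta/2)^{1/p}\ge1+\theta/(4p)$. Hence

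$$\mathrm{vc}(\theta)\le(3/\theta)\dim_{\theta/(4p)}V.$$

For exactly $q$ points, take a cover $\mathcal C$ for their empirical measure. Massart's lemma bounds the expectation by $\tau/2+\sqrt{2\ln(2|\mathcal C|)/q}$, which is at most $\tau$ for large $C_0$. By Jensen's inequality, omitting terms does not increase the expectation. □

**Intuitively**, a center can separate many points only through attributes on which both differ from a common reference. Each attribute can thus be charged by its share of the total distance, and the number of attributes drops out.

**Lemma 3.** *For every $X\subseteq R$, the space of all tuples over $X$ has $\dim_\gamma\le K(\gamma)$.*

*Proof.* Put

$$\beta=\gamma/2^{p+5},\qquad L=2^p/\beta,\qquad \tau=\frac{\gamma}{16(2L)^p},\qquad q=\lceil C_0\tau^{-4}(1+D(\tau/C_0))\rceil.$$

Then $q\le K(\gamma)$ and $q^{-1/2}\le\tau$. Suppose $x_0,\dots,x_q$ are $\gamma$-shattered at radius 1, and let $s$ be a center for the whole set.

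Given the signs, let $v$ be a center for $x_0$ together with those $x_j$ that have $\xi_j=-1$. Then $\Delta(v,s)\le2$ and

$$\frac1q\sum_{j=1}^q\xi_j\big(\delta(v,x_j)-1-\gamma/2\big)\ge\gamma/2 .$$

Define $g_{Aj}=\delta_A(v,x_j)-\delta_A(v,s)-\delta_A(x_j,s)$. Terms that do not depend on $v$ have mean zero against the signs, and $\mathbb E|\sum_j\xi_j|\le\sqrt q$. Therefore

$$\mathbb E\sum_{A\in X}\frac1q\sum_j\xi_jg_{Aj}\ \ge\ \gamma/2-2^pq^{-1/2}\ >\ \gamma/4.\tag{1}$$

Fix $A$, and write $\rho=\Delta_A(v,s)$, $\sigma_j=\Delta_A(x_j,s)$ and $\omega_A^p=\frac1q\sum_j\sigma_j^p$. Note that $\sum_A\omega_A^p\le1$. We may assume $\omega_A>0$, since otherwise every $g_{Aj}$ is zero. The distance $\Delta_A(v,x_j)$ lies between $|\rho-\sigma_j|$ and $\rho+\sigma_j$, which gives

$$|g_{Aj}|\le2^p\min(\rho,\sigma_j)\max(\rho,\sigma_j)^{p-1}\le\beta(\rho^p+\sigma_j^p)+\beta L^p\min(\rho,\sigma_j)^p.\tag{2}$$

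For the second inequality, distinguish whether the minimum is at most $1/L$ times the maximum.

Call $j$ *outer* if $\max(\rho,\sigma_j)>L\omega_A$. We have

$$\frac1q\sum_{j\text{ outer}}\min(\rho,\sigma_j)^p\le(\rho/L)^p.$$

If $\rho>L\omega_A$, this holds because the left side is at most $\omega_A^p$. Otherwise it holds because at most $q/L^p$ indices are outer. By (2), the outer terms of $A$ contribute at most $\beta(2\rho^p+\omega_A^p)$. Over all attributes this is at most $\beta(2^{p+1}+1)\le\gamma/8$.

The remaining terms occur only when $v[A]$ lies in the ball of radius $L\omega_A$ around $s[A]$. They then range over the fixed set $\{j:\sigma_j\le L\omega_A\}$. By Lemma 2, their expected contribution is at most

$$(2L\omega_A)^p\tau+2(L\omega_A)^pq^{-1/2}\le2(2L\omega_A)^p\tau.$$

This sums to at most $\gamma/8$ over the attributes. The two bounds together contradict (1). □

### 3.2 Adjustment for Few Tuples

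**Lemma 4.** *Given $X$ and a set $T$ of $q$ tuples, one can compute at most $(7/\tau)^q$ tuples over $X$, in time $(\log_2(2m)/\tau)^{O(q)}N^{O(1)}$, with the following property. For every $c$ with $\delta_X(c,t)\le1$ for all $t\in T$, one of them, $x$, satisfies $w(x)\le w(c)$ and $|\delta_X(x,t)-\delta_X(c,t)|\le\tau$ for all $t\in T$.*

*Proof.* Arrange the attributes as the leaves of a binary tree with $h=O(\log 2m)$ levels. For a node with attribute set $Y$, let $\phi_Y(x,t)=\delta_Y(x,t)+|Y|/m$. This quantity is additive over attributes and at least $1/m$.

At a leaf, consider all values. At an inner node, consider all concatenations of tuples kept at its two children. Discard those with some $\phi_Y(x,t)>3$. Group the others by rounding their $q$ values of $\phi_Y$ down to powers of $1+\tau/(8h)$, and keep a cheapest tuple from each group. There are $O(\log^2(2m)/\tau)^q$ groups.

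By induction, a node on level $i$ keeps a tuple that costs no more than $c[Y]$ and matches its values of $\phi_Y$ within a factor $(1+\tau/(8h))^i\le1+\tau/4$. The tuple needed for the induction is never discarded, because $\phi_Y(c,t)\le2$. The additive error at the root is at most $\tau/2$. Finally, divide $[0,3]^q$ into cubes of side $\tau/2$ and keep a cheapest tuple from each. □

The recursion works with the following problem. A *ball instance* $(X,T,\lambda)$ gives a radius $\lambda(t)\ge0$ to every $t\in T$. A tuple $c$ over $X$ is *feasible* if $\Delta_X(c,t)\le\lambda(t)$ for all $t\in T$. Whenever a feasible tuple exists, an *$\alpha$-solver* returns a tuple that meets the radii $\alpha\lambda$ and costs no more than any feasible tuple. Otherwise its output is unrestricted.

Let $s\in T$ have the smallest radius. If $\lambda(s)=0$, only $s[X]$ can be feasible. Otherwise we rescale so that $\lambda(s)=1$. Distant tuples need no attention, because

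$$\Delta(c,s)\le1,\quad\Delta(x,s)\le3,\quad\Delta(t,s)>5/\gamma\quad\Longrightarrow\quad\Delta(x,t)\le\Delta(c,t)+4\le(1+\gamma)\Delta(c,t).\tag{3}$$

A solver with a factor between $1+\gamma$ and 3 may thus drop the tuples farther than $5/\gamma$ from $s$. We call the result a *normalized* instance.

In a normalized instance, all radii are at least 1 and every feasible tuple is within $6/\gamma$ of all of $T$. After rescaling, Lemma 4 finds a tuple of at most optimal cost with $\delta_X(x,t)\le\lambda(t)^p+\gamma$ for all $t$. This is a $(1+\gamma)$-solver with running time

$$(\log_2(2m)/\gamma)^{O(|T|)}N^{O(1)}.\tag{4}$$

For fixed $n$, running it on every set of $\eta$ tuples solves relaxed saving in time polynomial in $N$ and $1/\gamma$.

### 3.3 Predicting Distances

Let $T$ be a set of at most $n$ tuples within distance $L$ of a tuple $s$ on $X$. A set $Z\subseteq\mathbb R_{\ge0}^T$ is a *$\tau$-cover for radius $L$* if every $c$ with $\Delta_X(c,s)\le L$ has a *prediction* $z\in Z$, meaning that

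$$|z(t)-\delta_X(c,t)|\le\tau\quad\text{for all }t\in T.$$

The next proof follows the minimax argument of Moran and Yehudayoff [18], which Hanneke, Kontorovich and Sadigurschi [13] extended to real values.

**Lemma 5.** *A $\tau$-cover for radius 1, of size at most $(2n)^{K(\tau)}$, can be computed in time $(2n\log_2 2m)^{K(\tau)}N^{O(1)}$.*

*Proof.* Let $U$ be the ball of radius 2 around $s$. Put $F=\delta_X/4^p$ and $\tau'=\tau/(5\cdot4^p)$. By Lemma 3, some $q\le K(\tau)$ satisfies Lemma 2 for $U$ and $\tau'$.

For each sequence of $q$ tuples of $T$, together with $s$, apply Lemma 4 to $F$ with error $\tau'$. Let $H$ collect the returned tuples that lie in $U$. Output the vectors

$$z(t)=\frac1q\sum_{j=1}^q\delta_X(x_j,t),\qquad x_1,\dots,x_q\in H.$$

Since $|H|\le n^q(7/\tau')^{q+1}$, the size and time bounds hold.

Fix $c$ with $\Delta_X(c,s)\le1$, and let $\ell(x,t)=|F(x,t)-F(c,t)|$. Take any distribution on $T$. By symmetrization, contraction and Lemma 2, there is a sample of $q$ tuples such that, for every $x\in U$, the mean of $\ell(x,\cdot)$ exceeds its sample mean by at most $2\tau'$.

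Lemma 4 supplies a tuple $x$ with $\ell(x,\cdot)\le\tau'$ on this sample and on $s$. The bound on $s$ places $x$ in $U$, and hence in $H$. Its mean loss is at most $3\tau'$.

By the minimax theorem, one distribution on $H$ has $\mathbb E_x\ell(x,t)\le3\tau'$ for every $t\in T$. Since $F$ is symmetric, Lemma 2 also applies with $x$ as the point and $t$ as the center. By symmetrization, some $q$ members of $H$ have an average of $F(x,t)$ within $2\tau'$ of $\mathbb E_xF(x,t)$ for all $t\in T$. The total error is $5\tau'$ in $F$, which is $\tau$ in $\delta_X$. □

For radius $L\ge1$, we rescale and apply the lemma with error $\tau/L^p$. The size of the cover does not depend on $m$, which the recursion needs.

### 3.4 Reducing the Number of Tuples

**Proposition 6.** *Let $1\le\alpha\le2$ and $K=K(\gamma)$. There is an $(\alpha+\gamma)$-solver for ball instances with at most $n\ge2$ tuples that makes at most $n^K$ calls to an $\alpha$-solver, each with at most $K\sqrt n\ln n$ tuples. Its remaining work is $(n\log_2 2m)^KN^{O(1)}$.*

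Normalize the instance, and set

$$\beta=\gamma/5,\qquad b=2\beta^{-p}+1,\qquad\theta=\beta/b,\qquad\tau=\theta^p/2^{p+2}.$$

All tuples of $T$ are now within $1/\beta$ of $s$. We describe the algorithm and then prove the proposition.

*3.4.1 Enumerating Blocks.* We cannot afford to try all cut points among the attributes, since $m$ need not shrink during the recursion. We let the tuples determine the possible cuts.

Order the attributes. A tuple $t$ *marks* an attribute if $\lfloor\beta^{-p}\delta_P(t,s)\rfloor$ increases when the prefix $P$ is extended by that attribute. Each $t\in T$ marks at most $\beta^{-2p}$ attributes. An *atom* is either an attribute marked by some tuple of $T$, or a maximal run of unmarked attributes. There are at most $2n\beta^{-2p}+1$ atoms, and an unmarked run $Y$ has $\Delta_Y(t,s)\le\beta$ for all $t\in T$.

We enumerate all partitions of the atoms into at most $b$ consecutive *blocks*. For each block $Y$, we compute a $\tau$-cover $Z_Y$ for radius $1/\beta$. We then enumerate one vector $z_Y\in Z_Y$ per block, and define radii by $\lambda_Y(t)^p=z_Y(t)+\tau$.

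*3.4.2 Selecting Tuples.* For each $z\in Z_Y$, let

$$E(z)=\{t\in T:\ z(t)>(\alpha\lambda_Y(t))^p+\tau\}.$$

The greedy algorithm finds a set $H_Y\subseteq T$, of size at most $\sqrt n\ln|Z_Y|+1$, that meets every $E(z)$ with more than $\sqrt n$ members. Given values $x[Y]$, we say that $t$ *fails* on $Y$ if

$$\delta_Y(x,t)>(\alpha\lambda_Y(t))^p+2\tau.$$

**Algorithm 1: REDUCE$(X,T,\lambda)$**

```
Input:  a normalized ball instance, with smallest radius at s
Output: a tuple meeting the radii (α+γ)λ, of at most optimal cost

1  for each partition into blocks and each choice of the z_Y do
2      Q := ∅
3      for each block Y do
4          if Y is a single attribute then
5              x[Y] := a cheapest feasible value for (Y, T, λ_Y)
6          else
7              x[Y] := the α-solver's output on (Y, H_Y ∪ Q ∪ {s}, λ_Y)
8          if there is no x[Y], or more than √n tuples fail on Y, then
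9              go to the next choice in Line 1
10         add to Q the tuples that fail on Y
11     record x if Δ_X(x,t) ≤ (α+γ)λ(t) for all t in T
12 return a cheapest recorded tuple
```

*Proof of Proposition 6.* There are at most $(2n\beta^{-2p}+1)^b$ partitions, and each has at most $b$ covers of size $n^{K(\gamma)}$. Line 8 keeps $|Q|\le b\sqrt n$. The stated bounds follow after enlarging the constant in $K$.

Let $c$ be a cheapest feasible tuple. It suffices to find one choice in Line 1 that records a tuple of cost at most $w(c)$.

Since $\Delta_X(c,s)\le1$, the tuple $c$ marks at most $\beta^{-p}$ attributes. Make each atom containing such an attribute a block, and make each maximal run of the other atoms a block. This gives at most $b$ blocks. A block $Y$ with more than one attribute is either an unmarked atom or has no mark of $c$. Hence

$$\min\{\Delta_Y(c,s),\Delta_Y(t,s)\}\le\beta\quad\text{for all }t\in T.\tag{5}$$

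Let $z_Y$ be a prediction for $c[Y]$, so that

$$\delta_Y(c,t)\le\lambda_Y(t)^p\le\delta_Y(c,t)+2\tau.$$

Then $c[Y]$ is feasible in Lines 5 and 7. Every block therefore returns values that cost no more than $c[Y]$. If $t$ does not fail on $Y$, then $\delta_Y(x,t)\le\alpha^p\delta_Y(c,t)+\theta^p$, and thus

$$\Delta_Y(x,t)\le\alpha\Delta_Y(c,t)+\theta.\tag{6}$$

*Few tuples fail on each block.* No tuple fails in Line 5. In Line 7, no tuple passed to the solver fails. In particular (6) holds for $s$, so $\Delta_Y(x,s)\le3\le1/\beta$, and $x[Y]$ has its own prediction $z\in Z_Y$.

The set $E(z)$ contains every failing tuple. It is disjoint from $H_Y$, because the solver meets the radii $\alpha\lambda_Y$ there. Hence $|E(z)|\le\sqrt n$, and Line 9 is not executed.

*Each tuple fails at most once.* After failing, a tuple belongs to $Q$ and is passed to every later call.

*One failure does little harm.* Let $t$ fail on $Y$. By (5) and the triangle inequality,

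$$\Delta_Y(c,s)+\Delta_Y(s,t)\le\Delta_Y(c,t)+2\beta.$$

Applying (6) to $s$, we get

$$\Delta_Y(x,t)\le\alpha\Delta_Y(c,s)+\theta+\Delta_Y(s,t)\le\alpha\Delta_Y(c,t)+\theta+4\beta.$$

Minkowski's inequality over the blocks now gives, for every $t\in T$,

$$\Delta_X(x,t)\le\alpha\Delta_X(c,t)+b\theta+4\beta\le\alpha\lambda(t)+\gamma\le(\alpha+\gamma)\lambda(t).$$

So $x$ is recorded, and $w(x)\le w(c)$. □

### 3.5 Approximation Performance

**Theorem 7.** *Let $\mathcal M$ be tame and let $\gamma$ be fixed. For instances over $\mathcal M$, a $\gamma$-list can be computed deterministically in polynomial time. In particular, $\gamma$-relaxed saving is solvable in polynomial time. If $\dim_\gamma\mathcal M$ is polynomially bounded in $1/\gamma$, the time is $N^{(1/\gamma)^{O(1)}}$.*

*Proof.* **A solver.** Let $\gamma_k=\gamma/(2(k+1)^2)$, and let $K_k=K(\gamma_k)$ be as in Proposition 6. At recursion depth $k\ge0$, use the solver (4) with accuracy $\gamma_k$ if there are at most $(8K_k)^8$ tuples. Otherwise apply Proposition 6 with $\gamma_k$ and $\alpha=1+\sum_{j>k}\gamma_j$, and solve its calls recursively. The overall factor is at most $1+\sum_k\gamma_k\le1+\gamma$.

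If $n'>(8K_k)^8$, then $K_k\sqrt{n'}\ln n'\le(n')^{3/4}$. An instance at depth $k$ thus has at most $n^{(3/4)^k}$ tuples, and the depth is $O(\log\log N)$. The number of calls at any depth is at most $n^S$, where

$$S=\sum_{k\ge0}K_k(3/4)^k.$$

The work within one call at depth $k$, including the case (4), is at most

$$n^S\exp\big(K_k^{O(1)}\log\log N\big)N^{O(1)}.\tag{7}$$

All computations use $p$-th powers of distances. Each level introduces only an average and a few rational parameters, so the numbers keep polynomial length.

For tame $\mathcal M$, we may take $D(\gamma)=\exp(C'\gamma^{-1/(4C)})$, where $C$ is the constant in $K$ and $C'$ depends on $\mathcal M$. For fixed $\gamma$ this gives $K_k=\exp(O(\sqrt{k+1}))$. Hence $S$ is finite, and $K_k=(\log N)^{o(1)}$ at every depth reached. The middle factor in (7) is then $N^{o(1)}$.

If $D$ is polynomial, then $K_k=((k+1)/\gamma)^{O(1)}$ and $S=(1/\gamma)^{O(1)}$. The middle factor is $\exp((\gamma^{-1}\log\log N)^{O(1)})\le N^{(1/\gamma)^{O(1)}}$.

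**A list.** Start with the tuples of $r$. Then consider every $s\in r$ and every power of two that is within a factor two of a possible nonzero distance. It suffices to try $O(N)$ consecutive powers. Rescale the chosen power to 1, and let $T$ be the tuples of $r$ within $5/\gamma$ of $s$.

Compute a $\tau$-cover for radius $5/\gamma$, with $\tau=\frac12(\gamma/8)^p$. For each of its vectors $z$, run a $(1+\gamma/2)$-solver with radii $\lambda(t)^p=z(t)+\tau$, and add any output to the list.

Let $c\notin r$. Take $s$ nearest to $c$, the scale with $1/2<\Delta(c,s)\le1$, and a prediction $z$ for $c$. Then $c$ is feasible, and for $t\in T$,

$$\lambda(t)\le\Delta(c,t)+\gamma/8\le(1+\gamma/4)\Delta(c,t).$$

The output $x$ has $w(x)\le w(c)$ and $\Delta(x,t)\le(1+\gamma)\Delta(c,t)$ on $T$. By (3), the same holds on $r\setminus T$. □

### 3.6 Arbitrary Distance Functions

Without a dimension bound, we replace Lemma 5 by sampling attributes, and the recursion by randomized rounding.

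**Proposition 8.** *For arbitrary attribute metrics, $n$ tuples, and fixed $\tau$ and $\gamma$, there are deterministic algorithms of time $N^{O(\log2n)}$ that (a) compute a $\tau$-cover for radius 1, and (b) implement a $(1+\gamma)$-solver.*

*Proof.* In each part, $\beta$ is a sufficiently small constant.

(a) Fix $c$ with $W=\delta_X(c,s)\le1$, and let $\rho_A=\Delta_A(c,s)$. If $\rho_A>\beta\Delta_A(s,t)$, define

$$e_A(t)=\big(\delta_A(c,t)-\delta_A(s,t)\big)/\rho_A^p,$$

and otherwise let $e_A(t)=0$. Then $|e_A(t)|\le(2/\beta)^p$, and $e_A$ is determined by $A$ and $c[A]$. Each omitted difference has absolute value at most $2^p\beta\,\delta_A(s,t)$. Hence $\delta_X(c,t)$ is within $2^p\beta$ of

$$\delta_X(s,t)+\sum_A\rho_A^pe_A(t).$$

If $W>0$, the sum is $W$ times an expectation over $A$. By Hoeffding's inequality and a union bound, some sample of $O(\log2n)$ attributes estimates this expectation within $\beta$ for all $t$. Enumerate the sampled attributes, their values, and $W$ up to an error of $\beta(\beta/2)^p$. Replace negative entries by zero. The total error is at most $(2^p+2)\beta\le\tau$.

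(b) Normalize the instance and let $c$ be a cheapest feasible tuple. Set

$$\theta^{-p}=\lceil3(2/\beta)^p\beta^{-2}\ln(2n^2)\rceil.$$

At most $\theta^{-p}=O(\log2n)$ attributes have $\Delta_A(c,s)>\theta$. Guess them and their values, and restrict every other attribute to values within $\theta$ of $s[A]$.

Solve the linear program that chooses a distribution on each attribute, minimizes the expected cost, and requires $\mathbb E\,\delta_X(x,t)\le\lambda(t)^p$ for all $t$. Its value is at most $w(c)$. An optimal vertex has at most $n$ fractional attributes. Sample the attributes of $x$ independently from it.

For a tuple $t$, an attribute with $\Delta_A(s,t)>\theta/\beta$ contributes at most $1+O(\beta)$ times its mean. The other random terms lie in $[0,(2\theta/\beta)^p]$. By the Chernoff bound, their sum exceeds its mean by more than $\beta\lambda(t)^p$ with probability at most $1/(2n^2)$.

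Define the *excess* of a value as its cost minus the least cost in the support of its attribute, and let $\mu$ be the total expected excess. Reset the attribute of largest expected excess to its cheapest supported value. This moves $x$ by at most $2\theta\le2\beta$, and leaves an expected excess of at most $(1-1/n)\mu$. By Markov's inequality, the cost exceeds the value of the program with probability at most $1-1/n$.

The failure bounds sum to at most $1-1/(2n)$. The method of conditional expectations [21], applied to the sum of the Markov and Chernoff estimators, finds a successful outcome. That outcome meets the radii $(1+O(\beta))\lambda$. Over all guesses, return the cheapest tuple that meets $(1+\gamma)\lambda$. □

**Theorem 9.** *Fix $\gamma$.*

*(a) For arbitrary attribute metrics, a $\gamma$-list can be computed in time $N^{O(\log2n)}$.*

*(b) If $\mathcal M$ has finite dimension at every margin, then for every $\zeta>0$, a $\gamma$-list for instances over $\mathcal M$ can be computed in time $O(N^{\zeta\log N})$.*

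*Proof.* The list construction in Theorem 7 needs only a cover and a solver. Proposition 8 thus gives (a).

For (b), use the cover of Lemma 5. For the solver, apply Proposition 6 for a constant number $k$ of levels, each with accuracy $\gamma/(2k)$. Stop a branch once it has at most $(8K)^8$ tuples. The remaining instances have at most $\max\{(8K)^8,n^{(3/4)^k}\}$ tuples. Solve them by Proposition 8(b) with accuracy $\gamma/2$.

The total time is $N^{C_k+C_\gamma(3/4)^k\log n}$, where $C_k$ and $C_\gamma$ are constants and $C_\gamma$ does not depend on $k$. Choose $k$ large. □

**Corollary 10.** *Assume Gap-ETH, and allow arbitrary additive costs.*

*(a) Relaxed saving over $\mathcal M$ takes time $O(N^{\zeta\log N})$ for all $\gamma,\zeta>0$ if and only if $\mathcal M$ has finite dimension at every margin.*

*(b) Suppose all distances in $\mathcal M$ are integers at most $\ell$. Relaxed saving over $\mathcal M$ takes polynomial time for every fixed $\gamma$ if and only if balls of equal radius have bounded VC dimension throughout $\mathcal M$.*

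*Proof.* Part (a) combines Theorems 1 and 9. In (b), for $\gamma\le1/\ell$, being $\gamma$-shattered is the same as being shattered by balls of equal radius. The dimension is therefore bounded or infinite, and Theorem 7 or Theorem 1 applies. □

## 4 APPLICATIONS

### 4.1 Dirty Outliers

Song et al. separate dirty outliers from natural ones by limiting the number of changed attributes. Our scheme respects this limit exactly, and it also handles continuous domains.

**Corollary 11.** *Fix $\gamma$ and a tame family. Let each attribute either be over this family or range over $\mathbb R$ with the absolute difference. Given $t_o$, $\varepsilon>0$, $\eta$ and $\kappa$, the following can be done in polynomial time.*

*(a) Solve $\gamma$-relaxed saving for the distance cost or the count cost.*

*(b) If some admissible tuple changes at most $\kappa$ attributes, find a tuple $x$ that changes at most $\kappa$ attributes and has $\eta$ neighbors within $(1+\gamma)\varepsilon$. Moreover, $\Delta(t_o,x)\le(1+\gamma)\Delta(t_o,c)$ for every admissible $c$ with at most $\kappa$ changes.*

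*Proof.* Choose a rational $h$ between $\gamma\varepsilon/(6m)$ and $\gamma\varepsilon/(3m)$. For a real attribute $A$, keep its input values and the points of $t_o[A]+h\mathbb Z$ within $2\varepsilon$ of some data value. This domain has size $O(nm/\gamma)$.

Round the real values of an admissible tuple toward $t_o$. The tuple moves by at most $\gamma\varepsilon/3$, its new values lie in these domains, and neither cost increases. Since $(1+\gamma/3)^2\le1+\gamma$, scanning a $(\gamma/3)$-list proves (a).

For (b), compute the list for $r\cup\{t_o\}$ with the count cost. Among its members with at most $\kappa$ changes and $\eta$ neighbors in $r$ within $(1+\gamma)\varepsilon$, return the one nearest to $t_o$. □

### 4.2 Clustering

As Shenmaier observed [23], a list that preserves all distances reduces center-based problems to enumeration.

**Corollary 12.** *Fix $k$, $g$ and a tame family. Let $f\ge0$ be a monotone function of the distances from $k$ centers to the tuples of $r$. Assume that $f$ can be evaluated in polynomial time to any fixed relative accuracy, and that multiplying all distances by $a\ge1$ multiplies $f$ by at most $a^g$. For instances over the family, minimizing $f$ over all choices of $k$ tuples has a polynomial-time approximation scheme. Each center may be subject to an exact budget on $w$.*

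*Proof.* Try all choices of $k$ members of a $\gamma$-list. Replacing the optimal centers by their representatives keeps the budgets and multiplies $f$ by at most $(1+\gamma)^g$. □

This includes $k$-center, $k$-median and $k$-means with any number of discarded outliers. It also includes Closest String and Closest Substring with position weights and substitution metrics from a tame family, over alphabets of any size. For Closest Substring, take all substrings of the required length as $r$.

## 5 RELATED WORK

*Outlier Saving.* DORC [25] repairs an outlier by substituting a whole tuple. Song et al. [24] introduced the attribute-level problem studied here. They keep the radius and approximate the cost, while we keep the cost and relax the radius, as Gan and Tao [12] do for DBSCAN. Matthews et al. [16] study the related task of counterfactual explanations for DBSCAN.

*Centers in High Dimensions.* Bădoiu, Har-Peled and Indyk [6] gave approximation schemes for Euclidean centers. Li, Ma and Wang [14] gave schemes for Closest String and Closest Substring under Hamming distance. The closest result to Theorem 7 is Shenmaier's construction of $(1+\gamma)$-collections, which are our lists without costs, for Euclidean and doubling spaces; see [23] and the work cited there. He also shows that they can require exponential size in $\ell_\infty$, so Theorem 7 cannot extend to $p=\infty$.

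Abbasi et al. [2] obtain parameterized clustering schemes from bounded scatter dimension. Their framework repeatedly finds a center that meets given ball constraints. In a product space, that step is the main problem we solve.

*Learning and Optimization Tools.* Lemma 2 is a routine consequence of [4, 17], and Lemma 5 adapts [13, 18]. Aiyer et al. [3] give sharper bounds on the sizes of such covers. Turning a prediction into actual values is the role of Proposition 6.

Solving on about $\sqrt n$ constraints and retaining the violated ones comes from Clarkson [9]. His analysis bounds the number of rounds by the size of a basis. We instead spend one block of attributes in each round, and keep the values chosen for it even when they violate constraints.

Proposition 8 uses standard sampling and rounding [14, 21]. The square-root grouping in Theorem 1 follows the birthday reductions of [1, 5].

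## 6 CONCLUSION

With a slightly relaxed radius and fixed $p$, outliers can be saved at no more than the optimal cost in polynomial time whenever the attribute distances are tame. The numbers of attributes, changes and required neighbors may all be unbounded. Under Gap-ETH, finite margin dimension is exactly the condition for improving on the general $N^{\Theta(\log N)}$ running time.

One gap remains. Our recursion needs finer predictions at deeper levels, so it depends on how fast the dimension grows as the margin shrinks. We do not know whether finiteness at every margin alone gives polynomial time.
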